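\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Vl}{\mathcal{V}^{\mathrm{lin}}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf Distributionally Robust LQG with Nonclassical Information:\\
Large Kullback-Leibler Balls Make Witsenhausen's Problem Linear}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear policies are known to remain optimal when the Linear Quadratic Gaussian (LQG) problem is made distributionally robust. We show that robustness can also make them optimal in problems whose nominal solution is nonlinear. We consider deterministic policies and a Kullback-Leibler ball around the joint Gaussian law of the noise. For Witsenhausen's counterexample with control weight $k<2$, in any dimension $d$ and for any initial variance, we prove that every minimax policy is linear once the radius reaches $4dk^{-2}\log(8k^{-2})$. For $k\ge2$ every positive radius suffices. In the scalar case, a radius of order $k^{-2}$ is necessary when $k$ is small and the variance is large, and the game has no saddle point for large radii. The proof rests on a test that applies to any entropy-penalized problem with two controllers acting once each: a stationary linear policy is globally optimal if an explicit index is at most $1$, and is not even locally optimal if the index exceeds $\e$. Finally, for arbitrary information structures and stagewise endogenous budgets imposed in expectation, we give an explicit matrix inequality under which nonlinear policies bring no benefit.
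\end{abstract}

\section{Introduction}

The optimality of linear feedback in LQG control rests on two premises: the noise is Gaussian, and each decision is taken with knowledge of the data behind earlier decisions. Recent work has relaxed the first premise. In particular, Fochesato et al.~\cite{fochesato} prove that a linear policy is still optimal when an adversary picks independent zero-mean noise laws from Kullback-Leibler (KL) balls. The second premise is more delicate. Without it an input can carry a message, and Witsenhausen's two-stage example \cite{wits68} shows that nonlinear policies can then do strictly better, even by an unbounded factor \cite{mitter}.

The robust proofs in \cite{fochesato,task23,task25,nylof} identify a least favorable distribution and then use the optimality of linear policies under that distribution. They therefore show that linearity \emph{survives} ambiguity, and are silent where the nominal solution is nonlinear. Yet signaling schemes rely on fine features of the noise, so one may ask whether a designer who distrusts the noise model should use them at all.

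We show that ambiguity can \emph{create} exact linear optimality. Throughout, policies are deterministic and the adversary may correlate the noise terms. Our contributions are as follows.
\begin{enumerate}
\item[(i)] We solve Witsenhausen's problem over any sufficiently large KL ball. Every optimal policy is linear as soon as the radius exceeds an explicit threshold that does not depend on the initial variance (Theorem~\ref{thm:wits}). In the scalar case this uniform threshold has the right order as the control weight tends to zero, up to a logarithm. At every positive radius, the advantage of nonlinear policies is bounded uniformly in the control weight and the variance (Theorem~\ref{thm:sharp}).
\item[(ii)] For any entropy-penalized problem with two controllers that act once each, we attach an index $\chi$ to each stationary linear policy. The policy is optimal among all Borel policies if $\chi\le1$, and can be improved by an arbitrarily small perturbation if $\chi>\e$ (Theorem~\ref{thm:index}). Neither constant depends on the dimensions or the penalty.
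\item[(iii)] For any number of controllers, and for the stagewise endogenous budgets of \cite{fochesato} imposed in expectation, we show that linear policies achieve the optimal value whenever the budgets dominate the signaling channels in an explicit sense (Theorem~\ref{thm:endo}).
\end{enumerate}
No argument based on one least favorable noise law can prove (i), because for large radii the game has no saddle point. Instead we let the adversary choose the law of the \emph{observations}, so that the noise it injects depends on the policy it faces. A H\"older inequality then measures how much it gains from any departure from linearity.

\subsubsection*{Literature review}
Linear policies are optimal in static Gaussian teams \cite{radner}, under partially nested information \cite{hochu}, and in some nonclassical problems related to the Gaussian test channel \cite{bansal}. For the nominal Witsenhausen problem, Wu and Verd\'u \cite{wuverdu} enlarged the known nonlinear region. Lu and Li \cite{luli} recently showed that linear policies are optimal exactly when $k$ reaches a threshold depending on the initial variance. Our result concerns every $k>0$.

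In distributionally robust control, linear optimality under classical information is known for Wasserstein balls \cite{task23,nylof}, KL balls \cite{pjd,fochesato} and more general divergences \cite{task25}. A single KL ball over the whole trajectory leads to the exponential-of-quadratic criterion \cite{jacobson,pjd}, for which static teams were solved in \cite{krainak}. Radii that depend on the trajectory appear in \cite{pjd,falconi,fochesato}.

The closest results are deterministic. Rotkowitz \cite{rotkowitz} proved that linear policies are optimal in Witsenhausen's example for the induced $2$-norm. This criterion corresponds to an infinite radius, and it does not determine the optimal policy at any finite one. With bounded adversarial noise, by contrast, nonlinear policies keep their advantage \cite{grover}. Gattami, Bernhardsson and Rantzer \cite{gattami,gattamithesis} solved deterministic minimax teams, including cases in which the input weight is large enough to remove the incentive to signal. Theorem~\ref{thm:endo} is a stochastic counterpart of that idea, obtained by combining Witsenhausen's static reduction \cite{wits88} with the two-sided bounding argument of \cite{task23,fochesato}. Theorems~\ref{thm:index} and \ref{thm:wits} also cover problems in which the reduced cost is indefinite in the inputs.

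\subsubsection*{Outline}
Section~II collects background material and Section~III states the problem. Section~IV develops the test for two controllers, and Section~V applies it to Witsenhausen's problem. Section~VI treats endogenous ambiguity sets, and Section~VII concludes. All proofs are in the appendices.

\section{Preliminaries}

\subsubsection*{Notation}
We write $R(\PP\|\QQ)$ for the KL divergence, $\mathsf h(\cdot)$ for differential entropy and $\mathcal N(0,\Sigma)$ for a centered Gaussian law. Logarithms are natural. For $\Gamma\succeq0$ we set $\|h\|_\Gamma^2=h^\top\Gamma h$. Policies that agree Lebesgue almost everywhere are identified.

\subsubsection*{Relative entropy ambiguity sets}
We use two standard facts. Versions of the first appear in \cite{pjd,ahmadi}.

\begin{lemma}\label{lem:dual}
Let $J\ge0$ be Borel and $\rho>0$. Then, with $+\infty$ allowed on both sides,
\[
\sup_{R(\PP\|\hat\PP)\le\rho}\E_\PP J=\inf_{\beta>0}\ \frac2\beta\Big(\rho+\log\E_{\hat\PP}\,\e^{\beta J/2}\Big).
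\]
\end{lemma}

\begin{lemma}\label{lem:moment}
If $\xi\sim\PP$ and $R(\PP\|\mathcal N(0,I_n))\le\rho$, then $\E\|\xi\|^2\le n+2\sqrt{n\rho}+2\rho$.
\end{lemma}

\subsubsection*{Quadratic forms}
The next two results are due to Radner \cite{radner} and, for strict inequalities, to Petersen \cite{petersen}. Appendix~A proves Lemmas~\ref{lem:dual}, \ref{lem:moment} and \ref{lem:petersen} in the form stated here.

\begin{lemma}[Static teams]\label{lem:radner}
Let $y$ be a centered Gaussian vector with subvectors $y^1,\dots,y^m$. Let $\Phi(y,u)$ be a quadratic form such that $\Phi(0,\cdot)$ is positive definite. Then the minimum of $\E\,\Phi(y,u)$ over Borel laws $u_j=\pi_j(y^j)$ is attained by linear laws.
\end{lemma}

\begin{lemma}[Petersen's lemma]\label{lem:petersen}
Let $G,A,B$ be quadratic forms, with $A$ and $B$ positive semidefinite and nonzero. If $G\ge2\sqrt{AB}$ everywhere, then $G\ge cA+c^{-1}B$ everywhere for some $c>0$.
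\end{lemma}

\section{Problem setup}

Let $\xi=(\xi_1,\dots,\xi_L)\in\R^n$ collect the noise terms, scaled so that the nominal law is $\hat\PP=\mathcal N(0,I_n)$. The signals $y=(y_1,\dots,y_L)\in\R^n$ and the inputs $u=(u_1,\dots,u_m)$, all with vector-valued blocks, satisfy
\begin{equation}\label{eq:sys}
y=Cy+Hu+\xi,
\end{equation}
where $C$ is strictly block lower triangular. Controller $j$ reads a subvector $y^j$ made of whole blocks of $y$, and applies $u_j=\pi_j(y^j)$ for a Borel function $\pi_j$. We assume causality: the block $H_{sj}$ vanishes unless every block read by controller $j$ precedes $y_s$. A device that acts at several times counts as several controllers, and some signals may be read by nobody. No nesting of the information is assumed.

The cost is a positive semidefinite quadratic form $J(y,u)$ with $J(0,u)=u^\top Mu$ and $M\succ0$. For a radius $\rho>0$ we study
\begin{equation}\label{eq:problem}
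\V^\star=\inf_\pi\V(\pi),\qquad \V(\pi)=\sup_{R(\PP\|\hat\PP)\le\rho}\E_\PP\,J(y,u).
\end{equation}
We denote by $\Vl$ the infimum of $\V$ over linear policies $u=Ky$, where $K$ respects the information structure. Constant offsets are of no use, since for fixed gains $\V$ is a convex and even function of them.

\begin{example}[State-space systems]\label{ex:ss}
Consider $x_{t+1}=Ax_t+Bu_t+w_t$ with noisy linear measurements, as in \cite{fochesato}. Take as signals the initial state, the process noise terms and the measurements, each scaled to have unit nominal noise. Any rule specifying which past measurements are available to which input gives an instance of \eqref{eq:sys}. This includes decentralized, delayed and memoryless control. \hfill$\triangle$
\end{example}

\begin{example}[Witsenhausen's counterexample]\label{ex:wits}
Let $k,\sigma>0$. Nominally, $x\sim\mathcal N(0,\sigma^2I_d)$ and $v\sim\mathcal N(0,I_d)$ are independent. The first controller reads $y_1=x/\sigma$, the second reads only $y_2=x+u_1+v$, and
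\[
J=k^2\|u_1\|^2+\|x+u_1-u_2\|^2 .
\]
Here $\xi=(x/\sigma,v)$. The original problem has $d=1$. \hfill$\triangle$
\end{example}

\subsection{On the choice of the ambiguity set}
The ball in \eqref{eq:problem} constrains the joint law of the noise, as in \cite{pjd} and in the discussion of risk measures in \cite{fochesato}. Accordingly, $\V(\pi)$ is the entropic value-at-risk of the cost at tail level $\e^{-\rho}$ \cite{ahmadi}. Our proofs use the adversary's ability to make the measurement noise depend on earlier signals. They do not apply to the product sets of \cite[Section~III]{fochesato}, which enforce independence.

\section{Theoretical analysis for two controllers}

\subsection{Problem re-parametrization}
Under nonclassical information, purified outputs no longer remove the effect of the inputs from the observations. Following \cite{wits88}, we use the signals themselves as coordinates. For any policy, causality makes
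\[
y\longmapsto\xi=(I-C)y-H\pi(y)
\]
a bijection in which each block is translated by a function of the preceding blocks. By Fubini's theorem it preserves Lebesgue measure. Hence
\begin{equation}\label{eq:Z}
Z_\beta(\pi):=\E_{\hat\PP}\,\e^{\beta J/2}=(2\pi)^{-n/2}\int \e^{q(y,\pi(y))}dy,
\qquad q(y,u)=\tfrac12\big(\beta J(y,u)-\|(I-C)y-Hu\|^2\big).
\end{equation}
By Lemma~\ref{lem:dual},
\begin{equation}\label{eq:dual}
\V(\pi)=\inf_{\beta>0}\frac2\beta\big(\rho+\log Z_\beta(\pi)\big).
\end{equation}
We call the minimization of $Z_\beta$ the \emph{penalized problem}. Since $Z_\beta\ge1$, only the values $\beta\ge2\rho/\Vl$ matter for \eqref{eq:problem}. Conversely, if an optimal policy attains the infimum in \eqref{eq:dual} at $\beta$, then it minimizes $Z_\beta$.

The Hessian of $q$ in $u$ is $\beta M-H^\top H$. The negative term is the price that the adversary must pay to hide an input from the observers. It is the only source of nonconvexity in \eqref{eq:Z}.

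\subsection{The signaling index}
Let $m=2$, and fix $\beta>0$ and a linear policy $K$ with $Z_\beta(K)<\infty$. Let $\QQ^\star$ be the Gaussian law of $y$ with density proportional to $\e^{q(y,Ky)}$, and let a star denote moments under $\QQ^\star$. The gradient $p=(p_1,p_2)=\nabla_uq(y,Ky)$ is linear in $y$. We call $K$ \emph{stationary} if
\[
\E^\star\big[p_j(y^j)^\top\big]=0,\qquad j=1,2 .
\]
By \eqref{eq:Z}, this says that the derivative of $Z_\beta$ with respect to the gains vanishes. Every minimizer among linear policies is therefore stationary. Define
\begin{equation}\label{eq:mats}
\begin{aligned}
\bar p&=\E^\star[p\mid y^1,y^2], &\qquad N&=\beta M-H^\top H+\Cov^\star(p-\bar p),\\
\Gamma_j&=\Cov^\star(\bar p_j), & S_j&=N_{jj}+\Gamma_j .
\end{aligned}
\end{equation}
If every signal is read by some controller, then $\bar p=p$. The \emph{signaling index} $\chi\in[0,\infty]$ of $K$ is the infimum of all $\lambda>0$ such that
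\begin{equation}\label{eq:index}
2\big(|h_1^\top N_{12}h_2|+\|h_1\|_{\Gamma_1}\|h_2\|_{\Gamma_2}\big)\le \lambda\big(h_1^\top S_1h_1+h_2^\top S_2h_2\big)\quad\text{for all vectors }h_1,h_2 .
\end{equation}
The right side measures what each controller loses by deviating alone. The left side bounds what they can gain by coordinating their deviations.

\subsection{Optimality of linear policies}

\begin{theorem}\label{thm:index}
Let $m=2$ and $\beta>0$, and let $K$ be a stationary linear policy with $Z_\beta(K)<\infty$.
\begin{enumerate}
\item[i.] If $\chi\le1$, then $K$ minimizes $Z_\beta$ over all Borel policies. If $\chi<1$ and $S_1,S_2\succ0$, it is the only minimizer.
\item[ii.] If $\chi>\e$, there are policies arbitrarily close to $K$ in the supremum norm with a strictly smaller value of $Z_\beta$.
\end{enumerate}
\end{theorem}

One finite-dimensional quantity thus decides, up to the factor $\e$, whether a linear policy solves a nonconvex problem over all measurable functions. When $N\succeq0$, the Cauchy-Schwarz inequality gives $\chi\le1$, so the static two-member teams of \cite{krainak} pass the test. The matrices $\Gamma_j$ allow the test to succeed when $N$ is indefinite.

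\section{Solution of the robust Witsenhausen problem}

We now turn to Example~\ref{ex:wits}. For scalars $a,b$, the \emph{policy $(a,b)$} is $u_1=(a-1)x$, $u_2=by_2$.

\subsection{Penalized problem}
Put $\omega=\sigma^{-2}-\beta k^2(1-a)^2$ and define
\begin{equation}\label{eq:D}
D(\beta)=\max_{a\in\R,\ \beta b^2<1}\ \sigma^2\big[\omega(1-\beta b^2)-\beta a^2(1-b)^2\big]_+ .
\end{equation}
For $d=1$, the best linear value of $Z_\beta$ is $D(\beta)^{-1/2}$. Appendix~C shows that $D$ is continuous and nonincreasing, that $D(0+)=1$, and that $D$ has a first zero $\beta_c\in(1,\infty)$.

\begin{proposition}\label{prop:pen}
Let $k,\sigma>0$ and $d\ge1$. For $0<\beta<\beta_c$, any policy $(a,b)$ attaining \eqref{eq:D} is stationary and has index
\begin{equation}\label{eq:key}
\chi<\frac{2\sqrt{D(\beta)}}{k}.
\end{equation}
If $0<D(\beta)\le k^2/4$, this policy is the only minimizer of $Z_\beta$, and the minimum is $D(\beta)^{-d/2}$. If $\beta\ge\beta_c$, then $Z_\beta(\pi)=\infty$ for every policy.
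\end{proposition}

In words, the scalar risk-sensitive Witsenhausen problem has a linear solution whenever its best linear value is finite and at least $2/k$.

\subsection{Constrained problem}
Our main result is the following.

\begin{theorem}\label{thm:wits}
Let $k,\sigma,\rho>0$ and $d\ge1$. Suppose that $k\ge2$, or that $k<2$ and
\begin{equation}\label{eq:radius}
\rho\ \ge\ \frac{4d}{k^2}\log\frac8{k^2}.
\end{equation}
Then problem \eqref{eq:problem} for Witsenhausen's counterexample has the value
\begin{equation}\label{eq:value}
\V^\star=\Vl=\min_{0<\beta<\beta_c}\frac{2\rho-d\log D(\beta)}\beta .
\end{equation}
The optimal policies are exactly the linear policies $(a,b)$ that attain \eqref{eq:D} at a minimizer $\beta$ of \eqref{eq:value}.
\end{theorem}

Under these conditions the problem reduces to an optimization over three scalars. Neither quantization nor coding across the $d$ coordinates is of any use.

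\begin{remark}[Why ambiguity helps]
In this example $N\succeq0$ only if $\beta k^2\ge1$. For small $k$ and large $\sigma$ this fails for every $\beta<\beta_c$, so convexity of the exponent does not explain Theorem~\ref{thm:wits}. The mechanism is different. As $\beta$ approaches $\beta_c$, the adversary uses $v$ to cancel most of $x+u_1$. The estimation error of the second controller, and with it $\Gamma_2$, then grows without bound. The adversary can cheaply correlate this large error with any nonlinear term in the second control law, which makes decoding a signal too costly.
\end{remark}

\subsection{Sharpness and smaller radii}

\begin{theorem}\label{thm:sharp}
Consider problem \eqref{eq:problem} for Witsenhausen's counterexample, with $\rho>0$.
\begin{enumerate}
\item[i.] For all $k$, $\sigma$ and $d$,
\[
\Vl\le\Big(1+\sqrt{2d/\rho}+d/\rho\Big)\V^\star .
\]
For $d=1$, the supremum of $\Vl/\V^\star$ over $k$ and $\sigma$ is at least $1/(8\rho)$.
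\item[ii.] If $d=1$ and $1+2\sqrt\rho+2\rho<4/(\e k)^2$, then $\V^\star<\Vl$ for all sufficiently large $\sigma$.
\item[iii.] If $d=1$, then for all $k,\sigma$ and all sufficiently large $\rho$ the game \eqref{eq:problem} has no saddle point $(\pi,\PP)$.
\end{enumerate}
\end{theorem}

By part i., the unbounded gap of \cite{mitter} is special to $\rho=0$, and the largest gap in the scalar problem is of order $1/\rho$ for small radii. By part ii., the radius beyond which the scalar problem is linear for every $\sigma$ lies between constant multiples of $k^{-2}$ and $k^{-2}\log(1/k)$ as $k\to0$. By part iii., for large radii the optimal policy is not a best response to its own worst-case law.

\section{Endogenous ambiguity sets and general information structures}

We return to \eqref{eq:sys} with any number of controllers. Split the blocks into $T$ consecutive groups, called stages. Let $\xi_{[t]}$, $y_{[t]}$ and $H_{[t]}$ denote the rows in stage $t$, and let $n_t$ be their number. The expected conditional divergence of stage $t$ is
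\[
\mathcal R_t(\PP)=R\big(\PP_{[1:t]}\,\big\|\,\PP_{[1:t-1]}\otimes\hat\PP_{[t]}\big),
\]
where $\PP_{[1:t]}$ is the law of the first $t$ stages. Given $\rho_t>0$ and outputs $z_t=F_ty+E_tu$, we replace the ball in \eqref{eq:problem} by
\begin{equation}\label{eq:endo}
\mathcal B(\pi)=\Big\{\PP:\ R(\PP\|\hat\PP)<\infty,\ \ \mathcal R_t(\PP)\le\rho_t+\tfrac12\E_\PP\|z_t\|^2\ \text{ for all }t\Big\},
\end{equation}
and define $\V$, $\V^\star$ and $\Vl$ accordingly. These are the budgets of \cite[Section~VI]{fochesato}, except that they hold in expectation rather than along each trajectory, and the adversary is not restricted to Gaussian laws or to the controller's information. Taking $T=1$ and $z_1=0$ recovers \eqref{eq:problem}.

\begin{theorem}\label{thm:endo}
Let $\bar\V\in(0,\infty]$ be any upper bound on $\Vl$, and use the convention $1/\infty=0$. If
\begin{equation}\label{eq:cond}
H_{[t]}^\top H_{[t]}\ \preceq\ E_t^\top E_t+\frac{2\rho_t}{\bar\V}\,M\qquad\text{for all }t,
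\end{equation}
then $\V^\star=\Vl$ for the ambiguity sets \eqref{eq:endo}.
\end{theorem}

Condition \eqref{eq:cond} says that the adversary can afford to erase a signal, either from the extra budget that the signal generates or from its fixed budget. We note three special cases.

\textbf{Perfect recall.} In Example~\ref{ex:ss} with classical information, take the purified outputs as signals \cite[Section~IV]{fochesato}. Then $H=0$, and linear policies achieve the optimal value for all positive radii and all $z_t$.

\textbf{Uncertain signaling channels.} If $\|E_tu\|\ge\|H_{[t]}u\|$ for all $u$ and $t$, the same conclusion holds for every information structure and all positive radii, however small.

\textbf{Separate radii in Witsenhausen's problem.} Let $d=1$, give $x$ and $v$ the radii $\rho_1$ and $\rho_2$, and set $z_t=0$. The policy $(1,1)$ has cost $v^2$, so Lemma~\ref{lem:moment} allows $\bar\V=1+2\sqrt{\rho_2}+2\rho_2$. Since $u^\top Mu\ge k^2u_1^2$, condition \eqref{eq:cond} holds whenever $k^2\ge1+\rho_2^{-1/2}+(2\rho_2)^{-1}$.

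\section{Conclusions}

Distributional ambiguity can remove the benefit of nonlinear signaling altogether. Over a sufficiently large KL ball, Witsenhausen's problem has an explicit linear solution for every control weight, initial variance and dimension. The underlying test applies to all entropy-penalized problems with two controllers acting once each. A simpler sufficient condition covers arbitrary information structures with endogenous budgets.

We have not located the exact transition. The range $1<\chi\le\e$ is undecided, and we do not know whether the logarithm in \eqref{eq:radius} is needed. Ambiguity sets that enforce independence, budgets imposed along each trajectory, and controllers that share randomness hidden from the adversary are also left open.

\section*{Appendix A: Auxiliary results}

We use the Lagrange multiplier theorem in the following form \cite[Section~8.3]{luen}. Let $f$ be concave and $g_1,\dots,g_T$ convex, all real-valued on a convex set, and suppose that all $g_t$ are negative at some point. If $f\le\nu<\infty$ wherever all $g_t\le0$, then there are $\tau_t\ge0$ with $f-\sum_t\tau_tg_t\le\nu$ on the whole set.

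\begin{proof}[Proof of Lemma~\ref{lem:dual}]
The inequality ``$\le$'' follows from the Donsker-Varadhan bound $\E_\PP[\beta J/2]\le R(\PP\|\hat\PP)+\log\E_{\hat\PP}\e^{\beta J/2}$. Conversely, let the left side be $\nu<\infty$. The laws with finite divergence and finite $\E_\PP J$ form a convex set containing $\hat\PP$. On this set, $\E_\PP J+\tau(\rho-R(\PP\|\hat\PP))\le\nu$ for some $\tau\ge0$. For $\tau'>\tau$, take $d\PP\propto\e^{J/\tau'}1_{\{J\le i\}}d\hat\PP$. This gives
\[
\tau'\log\E_{\hat\PP}\big[\e^{J/\tau'}1_{\{J\le i\}}\big]=\E_\PP J-\tau'R(\PP\|\hat\PP)\le\nu-\tau\rho .
\]
Let $i\to\infty$, put $\beta=2/\tau'$, and let $\tau'\downarrow\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
The number $\lambda=\E\|\xi\|^2/n$ is finite by Lemma~\ref{lem:dual}. The maximum entropy bound $\mathsf h(\xi)\le\frac n2\log(2\pi\e\lambda)$ gives $\lambda-1-\log\lambda\le s^2/2$, where $s=2\sqrt{\rho/n}$. The left side is increasing for $\lambda\ge1$. At $\lambda=1+s+s^2/2\le\e^s$ it is at least $s^2/2$. Hence $\lambda\le1+s+s^2/2$.
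\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:petersen}]
Suppose that the open cone $\mathcal C_c=\{G-cA-c^{-1}B<0\}$ is nonempty for every $c>0$. On $\mathcal C_c$ we have $cA\ne c^{-1}B$, since otherwise $cA+c^{-1}B=2\sqrt{AB}\le G$. The negative cone of a quadratic form is either connected or the union of two opposite connected sets. So the even function $cA-c^{-1}B$ has a single sign on $\mathcal C_c$.

A point of $\mathcal C_c$ stays in the cone, with the same sign, when $c$ changes slightly. The sign is therefore independent of $c$. But a point with $A>0$ shows that it is positive for large $c$, and a point with $B>0$ shows that it is negative for small $c$. This is a contradiction.
\end{proof}

\section*{Appendix B: Proofs of Section IV}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
Write an arbitrary policy as $\pi(y)=Ky+h$, where $h=(h_1(y^1),h_2(y^2))$. Since $q$ is quadratic,
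\[
q(y,Ky+h)=q(y,Ky)+p^\top h+\tfrac12h^\top(\beta M-H^\top H)h .
\]
Under $\QQ^\star$, the vector $p-\bar p$ is centered Gaussian and independent of $(y^1,y^2)$. Integrating it out in \eqref{eq:Z} gives
\begin{equation}\label{eq:ratio}
\frac{Z_\beta(\pi)}{Z_\beta(K)}=\E^\star\e^{\Delta},\qquad \Delta=X_1+X_2+\tfrac12h^\top Nh,\qquad X_j=\bar p_j^\top h_j .
\end{equation}
By stationarity, $\bar p_j$ is uncorrelated with $y^j$ and hence independent of it. Given $y^j$, the variable $X_j$ thus has law $\mathcal N(0,A_j)$, where $A_j=\|h_j\|^2_{\Gamma_j}$. Consequently, for every Borel $h_j$,
\begin{equation}\label{eq:one}
\E^\star\e^{Y_j(s)}=1\quad\text{for all }s\in\R,\qquad\text{where } Y_j(s)=sX_j-\tfrac12s^2A_j .
\end{equation}

\emph{First part: sufficiency.} If $\chi\le1$, then \eqref{eq:index} holds with $\lambda=1$. Therefore, for all vectors $h$,
\begin{equation}\label{eq:point}
h^\top Nh+A_1+A_2\ge2\sqrt{A_1A_2}.
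\end{equation}
If $\Gamma_1=0$, then $X_1=0$ and \eqref{eq:point} gives $\Delta\ge Y_2(1)$, so that $\E^\star\e^\Delta\ge1$. The case $\Gamma_2=0$ is symmetric. Otherwise Lemma~\ref{lem:petersen} yields a constant $c>0$ such that
\begin{equation}\label{eq:Delta}
\Delta\ge X_1+X_2+\tfrac12(c-1)A_1+\tfrac12(c^{-1}-1)A_2 .
\end{equation}
After exchanging the two indices if needed, we may assume $c\le1$.

Let $c<1$ and $s=1-c$, so that $c^{-1}-1=s/c$. By \eqref{eq:Delta},
\[
s\Delta+c\,Y_2(-s/c)\ \ge\ sX_1+sX_2-\frac{s^2}2A_1+\frac{s^2}{2c}A_2-sX_2-\frac{s^2}{2c}A_2\ =\ Y_1(s).
\]
Since $s+c=1$, H\"older's inequality and \eqref{eq:one} give
\[
1=\E^\star\e^{Y_1(s)}\le\big(\E^\star\e^{\Delta}\big)^{s}\big(\E^\star\e^{Y_2(-s/c)}\big)^{c}=\big(\E^\star\e^\Delta\big)^s .
\]

Let $c=1$. Then $\Delta\ge X:=X_1+X_2$, and we may assume $\E^\star\e^X<\infty$. Each $X_j$ has a symmetric law, but need not be integrable. Let $\phi_i$ be the projection of $\R$ onto $[-i,i]$. The variable $\phi_i(X_1)-\phi_i(-X_2)$ has mean zero. As $i\to\infty$, its positive and negative parts increase to those of $X$. Hence $\E^\star X^-=\E^\star X^+<\infty$, and Jensen's inequality gives $\E^\star\e^\Delta\ge1$. This proves optimality.

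If $\chi<1$ and $S_1,S_2\succ0$, then \eqref{eq:point} still holds with $N-\epsilon I$ in place of $N$ for some $\epsilon>0$. The same argument gives $\E^\star\e^{\Delta-\epsilon\|h\|^2/2}\ge1$. So $\E^\star\e^\Delta=1$ forces $h=0$ almost everywhere.

\emph{Second part: necessity.} Suppose that $K$ is a local minimizer in the supremum norm. We show that $\chi\le\e$. For bounded $h$, replace $h$ by $\epsilon h$ in \eqref{eq:ratio}. The result is smooth in $\epsilon$ by dominated convergence, and its second derivative at zero must be nonnegative:
\begin{equation}\label{eq:second}
\E^\star\big[h_1^\top S_1h_1+h_2^\top S_2h_2+2(X_1X_2+h_1^\top N_{12}h_2)\big]\ge0 .
\end{equation}
Fix vectors $g_1,g_2$ and scalar linear functions $\theta_j$ of $y^j$. Apply \eqref{eq:second} to $(g_1\cos\theta_1,\pm g_2\cos\theta_2)$ and to $(g_1\sin\theta_1,\pm g_2\sin\theta_2)$, and add. With $U_j=\bar p_j^\top g_j$, $\nu=g_1^\top N_{12}g_2$ and $\zeta=\theta_1-\theta_2$, we get
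\begin{equation}\label{eq:fourier}
\begin{aligned}
g_1^\top S_1g_1+g_2^\top S_2g_2&\ge2\big|\E^\star[(U_1U_2+\nu)\cos\zeta]\big|\\
&=2\big|\nu+\E^\star[U_1U_2]-\E^\star[U_1\zeta]\,\E^\star[U_2\zeta]\big|\,\e^{-\E^\star[\zeta^2]/2}.
\end{aligned}
\end{equation}
The equality follows by differentiating the Gaussian characteristic function twice. Note that $\zeta$ can be any linear function of $(y^1,y^2)$, and that $U_1,U_2$ are such functions.

Let $\varsigma_j=\|g_j\|_{\Gamma_j}$ be the standard deviation of $U_j$. If $\varsigma_1\varsigma_2=0$, the choice $\zeta=0$ gives \eqref{eq:index} at $(g_1,g_2)$ for every $\lambda\ge1$. Otherwise let $\varrho$ be the correlation of $U_1$ and $U_2$. We have $|\varrho|<1$, since otherwise $U_1$ would be uncorrelated with both $y^1$ and $y^2$ and would vanish. Choose
\[
\zeta=\frac{U_1/\varsigma_1\pm U_2/\varsigma_2}{\sqrt{1\pm\varrho}} .
\]
Then $\E^\star[\zeta^2]=2$ and $\E^\star[U_1\zeta]\,\E^\star[U_2\zeta]=\varsigma_1\varsigma_2(\varrho\pm1)$. The right side of \eqref{eq:fourier} becomes $2|\nu\mp\varsigma_1\varsigma_2|/\e$. For one of the two signs this equals $2(|\nu|+\varsigma_1\varsigma_2)/\e$. Hence \eqref{eq:index} holds with $\lambda=\e$.
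\end{proof}

\section*{Appendix C: Proofs of Section V}

\subsection*{A. Properties of $D$}
Let $d=1$. For the policy $(a,b)$, the exponent in \eqref{eq:Z} is $-\frac12(x,y_2)\Lambda(x,y_2)^\top$, where
\[
\Lambda=\begin{bmatrix}\omega+(1-\beta)a^2&-a(1-\beta b)\\-a(1-\beta b)&1-\beta b^2\end{bmatrix}.
\]
The identity
\begin{equation}\label{eq:ident}
(1-\beta b)^2-(1-\beta)(1-\beta b^2)=\beta(1-b)^2
\end{equation}
gives $\det\Lambda=\omega(1-\beta b^2)-\beta a^2(1-b)^2$. We have $Z_\beta=(\sigma^2\det\Lambda)^{-1/2}$ if $\Lambda\succ0$, and $Z_\beta=\infty$ otherwise. The set of $(a,b)$ with $\Lambda\succ0$ is open. It is bounded, because $\beta b^2<1$ and $\omega>0$ on it, and $\det\Lambda$ vanishes on its boundary. So the maximum in \eqref{eq:D} exists and equals $\max_{a,b}Z_\beta^{-2}$. When it is positive, it is attained at an interior point.

Let $\mu_1,\mu_2\ge0$ be the eigenvalues of the cost of $(a,b)$, viewed as a quadratic form in $\xi$. Then $Z_\beta^{-2}=(1-\beta\mu_1)_+(1-\beta\mu_2)_+$. Hence $D$ is nonincreasing and $D(0+)=1$. Moreover,
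\begin{equation}\label{eq:lip}
D((1+s)\beta)\ge D(\beta)-s\qquad\text{for all }s>0 .
\end{equation}
To see this, we may assume $s<D(\beta)$. Take a maximizer at $\beta$ and put $t_i=\beta\mu_i$. Then $1-t_i\ge D(\beta)>s$, so both factors $1-(1+s)t_i$ are positive. Their product is at least $D(\beta)-s[t_1(1-t_2)+t_2(1-t_1)]\ge D(\beta)-s$. Together with monotonicity, \eqref{eq:lip} shows that $D$ is continuous.

The sum $\mu_1+\mu_2$ is the nominal cost of $(a,b)$. Minimizing it over $b$ gives
\begin{equation}\label{eq:nominal}
\mu_1+\mu_2\ge J_0:=\min_a\Big[k^2\sigma^2(1-a)^2+\frac{a^2\sigma^2}{1+a^2\sigma^2}\Big]>0 ,
\end{equation}
so $\beta_c\le2/J_0$. For fixed $k$, we have $J_0\to1$ as $\sigma\to\infty$. Finally, the policy $(1,\sigma^2/(1+\sigma^2))$ has $\mu_1+\mu_2=\sigma^2/(1+\sigma^2)<1$, so $\beta_c>1$.

\subsection*{B. Proof of Proposition \ref{prop:pen}}
\begin{proof}
First let $d=1$ and $\beta<\beta_c$, and let $(a,b)$ attain \eqref{eq:D}. As an interior maximizer, it is stationary. Put
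\[
\kappa=\frac{(1-b)^2}{1-\beta b^2},\qquad\delta=1-\beta b .
\]
The first-order conditions for $\det\Lambda$ read
\begin{equation}\label{eq:foc}
b\,\omega=a^2(1-b),\qquad k^2(1-a)=a\kappa .
\end{equation}
Since $\omega>0$, we get $b=a^2/(a^2+\omega)<1$. Then $\kappa>0$ and $a=k^2/(k^2+\kappa)\in(0,1)$, and so $b>0$. Substituting \eqref{eq:foc} gives
\begin{equation}\label{eq:lam}
\det\Lambda=\omega\delta,\qquad\Lambda_{11}=a^2\delta/b,\qquad D(\beta)=\sigma^2\omega\delta .
\end{equation}
In particular $\delta>0$. Define $r\in(0,1)$ by
\begin{equation}\label{eq:r}
r^2=\frac{b\delta}{1-\beta b^2}=1-\frac{1-b}{1-\beta b^2}.
\end{equation}

Both signals are read, so $\bar p=p$. Differentiating $q$ yields
\[
p_1=\delta y_2+\big(\beta k^2(a-1)+(\beta-1)a\big)x,\qquad p_2=-\beta(ax-by_2),\qquad
N=\begin{bmatrix}\beta(k^2+1)-1&-\beta\\-\beta&\beta\end{bmatrix}.
\]
By stationarity, $p_1$ is independent of $x$ and $p_2$ is independent of $y_2$. Their variances therefore equal their conditional variances:
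\[
\Gamma_1=\frac{\delta^2}{\Lambda_{22}}=\frac{\delta^2}{1-\beta b^2},\qquad\Gamma_2=\frac{\beta^2a^2}{\Lambda_{11}}=\frac{\beta^2b}\delta .
\]
Using \eqref{eq:ident}, we find $S_1=\beta(k^2+\kappa)=\beta k^2/a$, $S_2=\beta/\delta$ and $\sqrt{\Gamma_1\Gamma_2}=\beta r$. Hence
\begin{equation}\label{eq:chi}
\chi=\frac{\beta+\beta r}{\sqrt{S_1S_2}}=\frac{(1+r)\sqrt{a\delta}}k .
\end{equation}
The inequality $\det\Lambda>0$ says that $\beta a^2\kappa<\omega$. By the definition of $\omega$ and \eqref{eq:foc},
\[
a\sigma^{-2}=a\omega+\beta a^2\kappa(1-a)<a\omega+(1-a)\omega=\omega .
\]
With \eqref{eq:lam} this gives
\begin{equation}\label{eq:adelta}
a\delta<D(\beta).
\end{equation}
Now \eqref{eq:key} follows from \eqref{eq:chi}.

For general $d$, the law $\QQ^\star$ of the policy $(a,b)$ is a product over the coordinates. So the policy is stationary, $Z_\beta=D(\beta)^{-d/2}$, and each of $N_{12},\Gamma_j,S_j$ is its scalar value times $I_d$. By the Cauchy-Schwarz inequality the index is unchanged. If $D(\beta)\le k^2/4$, then $\chi<1$ and Theorem~\ref{thm:index} applies.

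Finally, let $\beta\ge\beta_c$. For every policy and all $\beta'<\beta_c$ close to $\beta_c$, we have $Z_\beta(\pi)\ge Z_{\beta'}(\pi)\ge D(\beta')^{-d/2}$. The right side tends to infinity as $\beta'\uparrow\beta_c$.
\end{proof}

\subsection*{C. Proof of Theorem \ref{thm:wits}}
\begin{proof}
The function minimized in \eqref{eq:value} is continuous and tends to infinity at both ends of $(0,\beta_c)$. Let $\V^\circ$ be its minimum. By \eqref{eq:dual}, each policy described in the theorem has worst-case cost at most $\V^\circ$.

We claim that $D(\beta)\le k^2/4$ for all $\beta\ge2\rho/\V^\circ$. For $k\ge2$ this holds because $D\le1$. For $k<2$, choose $\beta_0$ with $D(\beta_0)=k^2/4$ and set $\beta_1=(1+k^2/8)\beta_0$. By \eqref{eq:lip}, $D(\beta_1)\ge k^2/8$. Then \eqref{eq:radius} gives
\[
\V^\circ\le\frac{2\rho+d\log(8/k^2)}{(1+k^2/8)\beta_0}\le\frac{2\rho}{\beta_0}.
\]
The claim follows because $D$ is nonincreasing.

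Now let $\pi$ be any policy with $\V(\pi)\le\V^\circ$. The function of $\beta$ in \eqref{eq:dual} is lower semicontinuous by Fatou's lemma. It is at least $2\rho/\beta$, and it is infinite for $\beta\ge\beta_c$ by Proposition~\ref{prop:pen}. So it attains its infimum at some $\beta\in[2\rho/\V^\circ,\beta_c)$. By the claim and Proposition~\ref{prop:pen},
\[
\V^\circ\ge\V(\pi)=\frac2\beta\big(\rho+\log Z_\beta(\pi)\big)\ge\frac{2\rho-d\log D(\beta)}\beta\ge\V^\circ .
\]
Equality holds throughout. Thus $\beta$ is a minimizer in \eqref{eq:value} and $\pi$ minimizes $Z_\beta$. By uniqueness, $\pi$ is the policy $(a,b)$ that attains \eqref{eq:D} at $\beta$.
\end{proof}

\subsection*{D. Proof of Theorem \ref{thm:sharp}}
\begin{proof}
\emph{Part i.} By \eqref{eq:dual} and the last statement of Proposition~\ref{prop:pen}, $\V^\star\ge2\rho/\beta_c$. For each $\beta<\beta_c$, some policy $(a,b)$ satisfies $\beta J\le\|\xi\|^2$ pointwise. Lemma~\ref{lem:moment} with $n=2d$ then gives
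\begin{equation}\label{eq:upper}
\Vl\le\frac{2d+2\sqrt{2d\rho}+2\rho}{\beta_c},
\end{equation}
which proves the upper bound on the ratio.

For the lower bound let $d=1$. As in \cite{mitter}, let $x+u_1$ and $u_2$ be the multiples of $\ell>0$ nearest to $x$ and to $y_2$, respectively. Then
\[
J\le k^2\ell^2/4+4v^21_{\{|v|\ge\ell/2\}} .
\]
Take $k=\ell^{-2}$. For each $\beta<1/4$, dominated convergence gives $Z_\beta\to1$ as $\ell\to\infty$, uniformly in $\sigma$. By \eqref{eq:dual}, $\limsup_{\ell\to\infty}\sup_\sigma\V^\star\le8\rho$. On the other hand, $\Vl\ge J_0$ by \eqref{eq:nominal}, and $J_0\to1$ as $\sigma\to\infty$ for each $k$. This proves the lower bound.

\emph{Preparation for parts ii.\ and iii.} Let $d=1$. By \eqref{eq:dual}, $\Vl$ equals the minimum in \eqref{eq:value} for every $\rho$, and it is attained. Suppose that a policy $(a,b)$ is optimal in \eqref{eq:problem}. Its cost is a nonzero positive semidefinite quadratic form in $\xi$. So the function in \eqref{eq:dual} is smooth on a bounded open interval, blows up at both ends, and attains its infimum at some $\beta$.

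The policy minimizes $Z_\beta$ over all policies. Therefore \eqref{eq:foc}--\eqref{eq:adelta} hold, and $\chi\le\e$ by Theorem~\ref{thm:index}. Let $d\PP^\star=Z_\beta^{-1}\e^{\beta J/2}d\hat\PP$. The first-order condition in $\beta$ reads $R(\PP^\star\|\hat\PP)=\rho$. Under $\PP^\star$ and this policy, the signals have law $\QQ^\star$.

\emph{Part ii.} Put $\bar\lambda=1+2\sqrt\rho+2\rho$, and suppose that $\V^\star=\Vl$ along a sequence $\sigma\to\infty$. Let $(a,b)$ be optimal. The policy $(1,1)$ has cost $v^2$, so Lemma~\ref{lem:moment} gives
\[
k^2\sigma^2(1-a)^2\le\V^\star\le\bar\lambda .
\]
Thus $a\to1$. Since $\omega\le\sigma^{-2}$, also $b=a^2/(a^2+\omega)\to1$. The conditional variance of $v$ given $x$ under $\PP^\star$ is $1/\Lambda_{22}$. Applying Lemma~\ref{lem:moment} again,
\[
\frac1{1-\beta b^2}\le\E_{\PP^\star}[v^2]\le\bar\lambda .
\]
By \eqref{eq:r}, it follows that $r\to1$ and $\delta\ge b\delta\ge r^2/\bar\lambda$. Then \eqref{eq:chi} gives $\liminf\chi^2\ge4/(k^2\bar\lambda)>\e^2$, a contradiction.

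\emph{Part iii.} Fix $k$ and $\sigma$, and suppose that saddle points exist along a sequence $\rho\to\infty$. The policy of a saddle point is optimal, so for large $\rho$ it is some $(a,b)$ by Theorem~\ref{thm:wits}. For every $\PP$ in the ball,
\[
\E_\PP J=\frac2\beta\big(R(\PP\|\hat\PP)-R(\PP\|\PP^\star)+\log Z_\beta\big)\le\V^\star-\frac2\beta R(\PP\|\PP^\star).
\]
Hence the law of the saddle point is $\PP^\star$, and $(a,b)$ minimizes the expected cost under $\PP^\star$.

Keep the law $\PP^\star$ of $(x,v)$ fixed, and write $y_2=ax+v$ and $\tilde x=ax-by_2$. The estimation error of the policy $(a+s,b+s')$ is $\tilde x+(1-b)sx-s'y_2-ss'x$. The second-order part of its expected cost is
\[
\big(k^2+(1-b)^2\big)\E^\star[x^2]\,s^2+\E^\star[y_2^2]\,s'^2-2\big((1-b)\E^\star[xy_2]+\E^\star[x\tilde x]\big)ss',
\]
and this form must be positive semidefinite. Since $\Lambda_{12}<0$, we have $\E^\star[xy_2]>0$. Since $\tilde x=-p_2/\beta$ is independent of $y_2$, we have $\E^\star[x\tilde x]=\E^\star[\tilde x^2]/a=b/(a\delta)$. By \eqref{eq:foc} and \eqref{eq:lam},
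\[
\E^\star[x^2]\,\E^\star[y_2^2]=\frac{\Lambda_{11}\Lambda_{22}}{(\det\Lambda)^2}=\frac b{a^2\kappa\delta}.
\]
Semidefiniteness therefore implies
\begin{equation}\label{eq:saddle}
b\kappa\le(k^2+1)\delta .
\end{equation}

Now $2\rho/\beta\le\V^\star$ and \eqref{eq:upper} show that $\beta\to\beta_c$. Then $a\delta\to0$ by \eqref{eq:adelta}. From \eqref{eq:r} we have $(1-b)^2\le\kappa=(1-b)(1-r^2)\le1$, so $a\ge k^2/(k^2+1)$ and $\delta\to0$. Thus $b=(1-\delta)/\beta\to1/\beta_c\in(0,1)$, and $b\kappa$ stays bounded away from zero. This contradicts \eqref{eq:saddle}.
\end{proof}

\section*{Appendix D: Proofs of Section VI}

\begin{proof}[Proof of Theorem~\ref{thm:endo}]
Suppose that a policy $\pi$ has $\nu:=\V(\pi)<\Vl$. We construct a linear policy with worst-case cost at most $\nu$, which is a contradiction.

\emph{First part: multipliers.} Let $\mathcal D$ be the convex set of noise laws that have finite divergence from $\hat\PP$ and under which $\pi$ produces square-integrable $(y,u)$. Each $\mathcal R_t$ is convex, by joint convexity of the divergence. It is finite on $\mathcal D$, because the $\mathcal R_t$ are nonnegative and sum to $R(\PP\|\hat\PP)$.

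Conditioning $\hat\PP$ on $\{\|u\|\le i\}$ gives laws $\hat\PP_i\in\mathcal D$ with $\mathcal R_t(\hat\PP_i)\to0$ as $i\to\infty$. These laws are strictly feasible for large $i$. Hence there are $\tau_t\ge0$ such that
\begin{equation}\label{eq:lagr}
\E_\PP J+\sum_t\tau_t\big(2\rho_t+\E_\PP\|z_t\|^2-2\mathcal R_t(\PP)\big)\le\nu\qquad\text{for all }\PP\in\mathcal D .
\end{equation}
Inserting $\hat\PP_i$ and letting $i\to\infty$ shows that $\sum_t2\tau_t\rho_t\le\nu<\bar\V$.

\emph{Second part: change of coordinates.} The map from $y$ to $\xi$ preserves Lebesgue measure on each initial segment of stages, and so it preserves their joint entropies. Therefore
\[
2\mathcal R_t(\PP)=\E\|\xi_{[t]}\|^2+n_t\log(2\pi)-2\mathsf h(y_{[t]}\mid y_{[1:t-1]}).
\]
In terms of the law $\QQ$ of $y$, the left side of \eqref{eq:lagr} equals $\E_\QQ\Phi(y,\pi(y))+\mathcal H(\QQ)$, where $\xi=(I-C)y-Hu$ and
\begin{align*}
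\Phi(y,u)&=J(y,u)+\sum_t\tau_t\big(\|z_t\|^2-\|\xi_{[t]}\|^2\big),\\
\mathcal H(\QQ)&=\sum_t\tau_t\big(2\rho_t-n_t\log(2\pi)+2\mathsf h(y_{[t]}\mid y_{[1:t-1]})\big).
\end{align*}
With $\tau$ fixed, this representation is valid for any policy, and $\mathcal H$ does not involve the policy. By \eqref{eq:cond}, the matrix of $\Phi(0,\cdot)$ satisfies
\[
M+\sum_t\tau_t\big(E_t^\top E_t-H_{[t]}^\top H_{[t]}\big)\succeq(1-\nu/\bar\V)M\succ0 .
\]

\emph{Third part: Gaussian signals.} Let $\QQ=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and let $\QQ_i$ be $\QQ$ conditioned on $\{\|\pi(y)\|\le i\}$. For large $i$, the noise law corresponding to $\QQ_i$ lies in $\mathcal D$. Each marginal of $\QQ_i$ has a density with respect to the same marginal of $\QQ$ that is eventually bounded by $2$ and tends to $1$ almost everywhere. Dominated convergence gives $\mathcal H(\QQ_i)\to\mathcal H(\QQ)$.

Also, $\Phi$ is bounded below by a multiple of $-\|y\|^2$. So $\E_{\QQ_i}\Phi$ converges to $\E_\QQ\Phi\in(-\infty,\infty]$. Passing to the limit in \eqref{eq:lagr} and applying Lemma~\ref{lem:radner}, we obtain
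\begin{equation}\label{eq:maxmin}
\min_K\mathcal L(K,\Sigma)\le\nu\quad\text{for all }\Sigma\succ0,\qquad \mathcal L(K,\Sigma):=\E_{\mathcal N(0,\Sigma)}\Phi(y,Ky)+\mathcal H(\mathcal N(0,\Sigma)).
\end{equation}

The function $\mathcal L$ is continuous, and it is convex and coercive in $K$. It is concave in $\Sigma$, because each entropy term is, up to constants, the log-determinant of a Schur complement of $\Sigma$. Apply Sion's minimax theorem \cite{sion} with $\Sigma$ ranging over the convex hull of finitely many positive definite matrices. By \eqref{eq:maxmin} and coercivity, the compact sets $\{K:\mathcal L(K,\Sigma)\le\nu\}$ then have the finite intersection property. Hence a single $K$ satisfies $\mathcal L(K,\Sigma)\le\nu$ for all $\Sigma\succ0$.

\emph{Fourth part: the worst-case cost of $K$.} Let $\PP\in\mathcal B(K)$, and let $\QQ$ be the law of $y$ under $\PP$ and $K$. Since $\PP$ has finite divergence and $K$ is linear, $\Sigma=\E_\QQ[yy^\top]$ is finite and positive definite. Among laws with this second-moment matrix, $\mathcal N(0,\Sigma)$ maximizes every conditional entropy in $\mathcal H$. Indeed, each is at most the entropy of the corresponding linear prediction error, which in turn is at most its Gaussian value. Using the feasibility of $\PP$ and then this bound,
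\[
\E_\PP J\le\E_\QQ\Phi(y,Ky)+\mathcal H(\QQ)\le\mathcal L(K,\Sigma)\le\nu .
\]
Thus $\V(K)\le\nu<\Vl$, the desired contradiction.
\end{proof}

\end{document}
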